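# Bagging Provides Gap-free Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a bagged algorithm is usually thresholded before it is reported: a vote share becomes a label, selection frequencies become a set of features, and an averaged matrix becomes a subspace. Existing guarantees survive this step only if the spectrum stays farther than about $n^{-1/2}$ from the threshold. We remove this requirement. For any square-integrable matrix-valued base algorithm, any data distribution and any dimension, the singular subspace of the derandomized bagged output is stable at every threshold outside a set of relative measure $\exp(-cn^{1/4})$. For scalar or diagonal outputs, the bound is $\exp(-cn^{1/2})$. Both exponents are optimal. The proof rests on a Jensen-type inequality for matrix-valued functions on the Boolean cube, which extends the recently proved Gotsman–Linial bound beyond polynomials and beyond scalars.

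## 1 Introduction

A stable procedure reaches nearly the same conclusion when a few observations change. This property underlies generalization bounds (Bousquet and Elisseeff, 2002), distribution-free prediction (Barber et al., 2021) and reproducibility (Yu, 2013). Soloff, Barber and Willett (2024a) showed that bagging (Breiman, 1996) supplies it for any bounded base algorithm: removing a typical observation moves the bagged prediction by $O(n^{-1/2})$. They later extended this to outputs in any Hilbert space (Soloff et al., 2024b).

The average is rarely the final answer, however. Stability selection keeps the features whose selection frequency exceeds a threshold (Meinshausen and Bühlmann, 2010). Its low-rank counterpart averages projection matrices and keeps the directions with large eigenvalues (Taeb et al., 2020). Principal component analysis does the same to the sample covariance matrix, which is itself a bagged statistic. Each of these steps is discontinuous. The usual remedies are to assume a gap around the threshold (Davis and Kahan, 1970), or to report an inflated set of answers (Soloff et al., 2024c). This leads to our main question: *Does the stability of bagging survive thresholding when nothing is assumed about the gap?*

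### 1.1 Preview of Main Results

Let $\hat F$ be the bagged version of a matrix-valued algorithm, trained on $n$ independent observations. Let $\Pi_t(\hat F)$ project onto its right singular vectors with singular value above $t$. We measure instability by

$$\beta(t)=\mathbb E\,\|\Pi_t(\hat F)-\Pi_t(\hat F')\|_F^2,$$

where $\hat F'$ is trained after one random observation is redrawn. Suppose a single bag's output has mean squared Frobenius norm $\sigma^2$. For $t\ge\lambda$, the expected rank of $\Pi_t(\hat F)$ is then at most $R=\sigma^2/\lambda^2$, so $\beta(t)\le 2R$ trivially. Stability means $\beta(t)\ll R$.

**Theorem 1** (Main result, informal version). *Bag any algorithm using half-samples or the bootstrap, and fix $\varepsilon>0$. The fraction of thresholds $t\in[\lambda,2\lambda]$ with $\beta(t)>\varepsilon R$ is at most*

$$2\exp\big(-c\,\varepsilon^{1/2}n^{1/4}\big)\ \text{ in general},\qquad 2\exp\big(-c\,\varepsilon\, n^{1/2}\big)\ \text{ for diagonal outputs}.$$

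*For half-samples, neither power of $n$ can be improved.*

For comparison, the $n^{-1/2}$ stability of $\hat F$ bounds this fraction only by $O(1/(\varepsilon\sqrt n))$. Our guarantees, stated formally in Section 4:

- apply to every base algorithm with a finite second moment;
- hold at every sample size, with no dependence on the ambient dimension;
- allow up to $o(n/\log^4 n)$ observations to be replaced at once, outside a polynomially small set of thresholds; and
- are matched by lower bounds up to universal constants.

Earlier work is discussed in Section 6.

## 2 Stability After Thresholding

A base algorithm $\mathcal A$ is a measurable map from a data set and a random seed $\xi$ to a real or complex $D\times D$ matrix. Rectangular outputs can be padded with zeros. A prediction at a fixed test point is the case $D=1$, and a vector of feature scores is a diagonal matrix. Write $|F|=(F^*F)^{1/2}$ and

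$$\Pi_t(F)=\mathbf 1_{(t,\infty)}(|F|).$$

For positive semidefinite $F$, this is the projection onto the eigenvectors with eigenvalue above $t$.

Let $\mathcal D=(Z_i)_{i=1}^n$ be the data and let $(Z_i')_{i=1}^n$ be replacements.

**Assumption 2.** For each $i$, swapping $Z_i$ with $Z_i'$ leaves the joint law of all $2n$ points unchanged.

This holds when the $Z_i$ are independent, with arbitrary and possibly different laws, and the $Z_i'$ are independent copies. It also holds when all $2n$ points are exchangeable.

**Definition 3.** Fix $1\le k\le n$. Let $\mathcal K$ be a uniformly random $k$-subset of $[n]$, and obtain $\mathcal D'$ from $\mathcal D$ by substituting $Z_i'$ for $Z_i$ at each $i\in\mathcal K$. If an algorithm returns $\hat F$ on $\mathcal D$ and $\hat F'$ on $\mathcal D'$, its *instability at threshold $t$* is

$$\beta(t)=\mathbb E\,\|\Pi_t(\hat F)-\Pi_t(\hat F')\|_F^2 .$$

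For a nonnegative scalar output, $\beta(t)$ is the probability that the decision flips. For feature scores, it is the expected number of features that enter or leave the selected set.

Unlike the definition of Soloff et al. (2024a), this one averages over the data. The averaging is necessary. Even the thresholded sample mean is unstable on a data set whose mean equals $t$. For the same reason, the threshold cannot be chosen after seeing the data.

## 3 Bagging and Its Variants

A bag $r$ is a finite sequence of indices in $[n]$, drawn from a distribution $\mathcal Q_n$ independently of the data. Let $\mathcal D_r$ be the corresponding data set. Derandomized bagging and its $B$-bag approximation return

$$\hat F=\mathbb E_{r,\xi}\big[\mathcal A(\mathcal D_r;\xi)\big],\qquad \hat F_B=\frac1B\sum_{b=1}^B\mathcal A(\mathcal D_{r_b};\xi_b),$$

where the pairs $(r_b,\xi_b)$ are i.i.d. We write $\sigma^2=\mathbb E\|\mathcal A(\mathcal D_r;\xi)\|_F^2$, averaging over data, bag and seed, and assume that it is finite.

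**Assumption 4.** For some $p\in(0,1)$ and every $S\subseteq[n]$, the bag contains all of $S$ with probability at most $p^{|S|}$.

All four schemes considered by Soloff et al. (2024a) satisfy this condition. In the table, $m$ is the expected bag size.

| Scheme | $p$ | Reason |
|---|---|---|
| Subbagging | $m/n$ | $(m-j)/(n-j)\le m/n$ |
| Bernoulli subbagging | $m/n$ | independence |
| Classical bagging | $1-(1-1/n)^m$ | negative association (Dubhashi and Ranjan, 1998) |
| Poissonized bagging | $1-e^{-m/n}$ | independence |

Our bounds depend on the scheme through

$$\delta=\frac{1}{\operatorname{arcosh}(1/p)}\sqrt{\frac kn},\qquad\text{where}\quad \operatorname{arcosh}(1/p)\ge\max\Big\{\log\frac1p,\ \sqrt{2(1-p)}\Big\}.$$

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 4 Gap-free Guarantees for Bagging

We first bound the instability of derandomized bagging, and then show that the bound is attained.

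### 4.1 Main Result

**Theorem 5.** *Suppose Assumptions 2 and 4 hold. Fix $\lambda>0$ and $\eta\in(0,1]$, and set $R=\sigma^2/\lambda^2$. Let $T$ be a random variable in $[\lambda,2\lambda]$ with density at most $1/(\eta\lambda)$.*

*(i) For any base algorithm, derandomized bagging satisfies*
$$\mathbb E\,\beta(T)\le C R\,\delta\,\log^2(2/\eta).$$

*(ii) If the outputs are diagonal, and in particular if they are scalars, then*
$$\mathbb E\,\beta(T)\le C R\,\delta\,\log(2/\eta).$$

All proofs are in the appendices. The theorem says that a very small random jitter of the threshold makes the reported subspace stable. It also has two consequences for deterministic thresholds.

**Corollary 6.** *In the setting of Theorem 5:*

*(i) For every $\varepsilon>0$, the set $\{t\in[\lambda,2\lambda]:\beta(t)>\varepsilon R\}$ has Lebesgue measure at most $2\lambda\exp(-c\sqrt{\varepsilon/\delta})$. For diagonal outputs, its measure is at most $2\lambda\exp(-c\varepsilon/\delta)$.*

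*(ii) For every $\eta\in(0,1]$,*
$$\beta(\lambda)\le CR\,\delta\log^2(2/\eta)+6\,\mathbb E\,\#\big\{\text{singular values of }\hat F\text{ in }(\lambda,(1+\eta)\lambda]\big\}.$$

Take $k=1$ and $p$ constant, and suppose that the spectrum avoids a window of relative width $\eta$ around $\lambda$. The Davis–Kahan theorem and the mean-square stability of $\hat F$ give $\beta(\lambda)\lesssim R/(n\eta^2)$. That bound is the better one for wide gaps, but it is vacuous once $\eta\le n^{-1/2}$. Part (ii) shows that $\eta=\exp(-o(n^{1/4}))$ is enough.

#### 4.1.1 Examples

*Subspace selection.* Suppose $\mathcal A$ returns an orthogonal projection of rank at most $\rho$, and take $\lambda=1/2$. Then $R\le4\rho$, and Theorem 5(i) gives $C\rho\,\delta\log^2(2/\eta)$ in any ambient dimension.

*Feature selection.* If $\mathcal A$ selects $\rho$ features on average, part (ii) with $\lambda=1/2$ shows that the selected set changes by at most $C\rho\,\delta\log(2/\eta)$ features on average.

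*Principal components.* Let $X_1,\dots,X_n$ be i.i.d. with $\Sigma=\mathbb E X_1X_1^\top$, and let $\mathcal A$ return the empirical second-moment matrix of a half-sample. Then $\hat F=n^{-1}\sum_iX_iX_i^\top$ exactly, and $\sigma^2\le\|\Sigma\|_F^2+2\,\mathbb E\|X_1\|^4/n$. The theorem therefore covers ordinary eigenvalue thresholding, with no separation among the eigenvalues of $\Sigma$.

### 4.2 Tightness of the Guarantee

The second logarithm in Theorem 5(i) is the true cost of noncommuting outputs.

**Theorem 7.** *There is a universal constant $C_0$ with the following property. Consider subbagging with $\sqrt n\le m\le n/2$, and let $1\le k\le n$ and $0<\eta\le n^{-C_0}$. There are i.i.d. data and a deterministic base algorithm with Hermitian outputs $0\preceq\mathcal A\preceq2I$ such that, with $\lambda=1$,*

$$\beta(t)\ge cR\,\min\{1,\ \delta\log^2(2/\eta)\}\qquad\text{for every }t\in[1,1+\eta].$$

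*There is also a scalar example satisfying the same bound with $\log(2/\eta)$ in place of $\log^2(2/\eta)$.*

Taking $T$ uniform on $[1,1+\eta]$ shows that Theorem 5, combined with the trivial bound $2R$, is sharp up to constants in this range. With $k=1$ and $m=n/2$, the choices $\eta=\exp(-n^{1/4})$ and $\eta=\exp(-n^{1/2})$ give the optimality claimed in Theorem 1.

The two logarithms have different sources. A single bagged entry can imitate a polynomial of degree about $\log(1/\eta)$ at resolution $\eta$. A change in that one entry can then rotate about $\log(1/\eta)$ eigenvectors, one at each dyadic distance from the threshold.

## 5 Extensions

### 5.1 Finitely Many Bags

**Corollary 8.** *In the setting of Theorem 5, let $\beta_B$ be the instability of $\hat F_B$, under any coupling of the bags and seeds in the two runs. Then*

$$\mathbb E\,\beta_B(T)\le CR\Big(\delta\log^2(2/\eta)+\frac1{\eta\sqrt B}\Big).$$

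A finer threshold thus has a polynomial cost in computation but only a polylogarithmic cost in data. The second term is absent when $\hat F$ has a closed form, as it does for principal components.

### 5.2 Leave-one-out Perturbations

Fix any data set $(z_i)_{i=1}^n$. Independently for each $i$, let $(Z_i,Z_i')$ be $(z_i,\bot)$ or $(\bot,z_i)$ with equal probability, where $\bot$ is a blank that $\mathcal A$ discards. Assumption 2 holds. For Bernoulli subbagging and Poissonized bagging, bagging the padded data is the same as bagging the nonblank points at the same inclusion rate. With $k=1$, the perturbation deletes or restores one point. Theorem 5 therefore gives leave-one-out stability on a uniformly random subset of *any* fixed data set.

### 5.3 A Jensen Inequality on the Cube

Our main tool does not involve bagging. Let $\Omega=\{\pm1\}^q$, with characters $\chi_S(x)=\prod_{i\in S}x_i$, and let $(x,x')$ be a uniformly random directed edge. A function $G:\Omega\to\mathbb C^{D\times D}$ acts on $\mathbb C^\Omega\otimes\mathbb C^D$ by pointwise multiplication. Let $N$ be the degree operator, $N(\chi_S\otimes v)=|S|\,\chi_S\otimes v$. For an operator $X$ with singular values $\sigma_j(X)$, put

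$$\|X\|_a^a=2^{-q}\sum_j\sigma_j(X)^a,\qquad \Lambda(X)=2^{-q}\sum_j\log_+\sigma_j(X).$$

Fix $s>0$. Define $G^{[s]}=e^{sN/2}Ge^{-sN/2}$ and, when $G$ is invertible at every point,

$$J(G)=\Lambda(G^{-1})+\Lambda(G^{[s]}).$$

As in Jensen's bound on the zeros of an analytic function, the first term measures how small $G$ is on its domain. The second measures how large it is on a complex neighborhood.

**Theorem 9.** *(i) If $U=G_1G_2^{-1}$ is unitary at every point, then*
$$\mathbb E\|U(x)-U(x')\|_F^2\le\frac{160}{s\sqrt q}\big(J(G_1)+J(G_2)\big).$$

*(ii) If $G$ is real, scalar and nowhere zero, then*
$$\mathbb P\{\operatorname{sgn}G(x)\ne\operatorname{sgn}G(x')\}\le\frac{120}{s\sqrt q}\,J(G).$$

To interpret $J$, expand $G=\sum_SG_S\chi_S$. In the character basis, the block of $G^{[s]}$ from $\chi_A$ to $\chi_{A\triangle S}$ is $e^{s(|A\triangle S|-|A|)/2}G_S$. Averaging its squared norm over $A$ gives

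$$\|G^{[s]}\|_2^2=W(G):=\sum_S\cosh(s)^{|S|}\,\|G_S\|_F^2. \tag{1}$$

Since $\log_+u\le u^2$, applying part (ii) to $G/\sqrt{W(G)}$ bounds the sensitivity of any sign function by its expected logarithmic margin:

$$\mathbb P\{\operatorname{sgn}G(x)\ne\operatorname{sgn}G(x')\}\le\frac{120}{s\sqrt q}\Big(1+\mathbb E\log_+\frac{\sqrt{W(G)}}{|G(x)|}\Big).$$

If $G$ has degree $d$, letting $s\to\infty$ gives $60d/\sqrt q$, which is the Gotsman–Linial bound.

## 6 Discussion and Related Work

### 6.1 Prior Work on Bagging and Discontinuous Outputs

Bühlmann and Yu (2002) explained how bagging smooths a hard threshold *inside* the base algorithm. Our threshold is applied after averaging. The guarantees of Soloff et al. (2024a,b), and their extension to general ensembles by Barber and Samworth (2026), control the average itself. Mean-square stability of this kind, with a random threshold, yields $R\delta/\eta$ where Theorem 5 has $R\delta\log^2(2/\eta)$.

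The inflated argmax (Soloff et al., 2024c) is stable on every data set, but it returns a set of labels and needs a tolerance well above $n^{-1/2}$. Our result is complementary, since it keeps the usual output and averages over the data. Sensitivity bounds for eigenvectors typically depend on a gap (Davis and Kahan, 1970; Peng and Yoshida, 2020) or concern a particular random matrix model (Bordenave et al., 2020).

### 6.2 Origins of the Method

The closest mathematical predecessor is the theorem of OpenAI (2026) that a degree-$d$ polynomial threshold function on $\{\pm1\}^q$ has average sensitivity at most $8d\sqrt q$. It settled the asymptotic form of a conjecture of Gotsman and Linial (1994). We take from that work the idea of grading weighted polynomial spaces by degree. The parity twist and the edge count in Appendix B.3 are also adapted from it.

For one bounded scalar output and constant $p$, truncating the Fourier series and applying that theorem already gives a bound of order $\log(n/\eta)/\sqrt n$. This route is closed for matrices, because the dimension-free matrix analogue of the theorem is false. Taking $d=1$ and $\ell=\lceil\sqrt n\rceil$ in Appendix A.3 gives a matrix that is affine in the data and whose sign is unstable. Our replacements are Lemma 11, which needs no bound on the degree, and the passage through unitary-valued functions.

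Several other ingredients are borrowed. The damping of high-order interactions by subsampling is familiar (Friedman and Hall, 2007; Su et al., 2026). The reduction from $k$ points to one follows Peres (2004). Averaging spectral projections over a threshold through a joint spectral measure goes back to Connes (1976). The matrix in our lower bound is modeled on the concentric-singlet chain of Vitagliano et al. (2010), and the effect it exploits resembles the orthogonality catastrophe of Anderson (1967).

### 6.3 Conclusion

For random data, bagging stabilizes labels, selected sets and subspaces at all but a stretched-exponentially small set of thresholds. The constants in our proofs are large, and we have not optimized them. Three questions remain open: the sharp rate for $\eta>n^{-C_0}$, the sharp rate when $D$ is smaller than $\log(1/\eta)$, and the behavior of data-dependent rules such as keeping a fixed number of leading eigenvectors.

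## Appendix A: Proofs

Let $P,P'$ be Hermitian, with orthonormal eigenbases $(e_j),(e_l')$ and eigenvalues $(a_j),(a_l')$. Computing $\langle e_j,(\phi(P)-\phi(P'))e_l'\rangle$ shows that, for any $\phi:\mathbb R\to\mathbb C$,

$$\|\phi(P)-\phi(P')\|_F^2=\sum_{j,l}|\langle e_j,e_l'\rangle|^2\,|\phi(a_j)-\phi(a_l')|^2. \tag{2}$$

The weights form a doubly stochastic matrix. For a random pair $(P,P')$, define its *joint spectral measure* $\nu$ by placing these weights at the points $(a_j,a_l')$ and taking expectations.

We use the inequality of Araki and Yamagami (1981), $\||F|-|F'|\|_F^2\le2\|F-F'\|_F^2$. We also use the Cayley transform $c_y(v)=(v+\mathrm iy)/(v-\mathrm iy)$, for $y>0$ and real $v$. It has modulus one and satisfies

$$|c_y(v)-c_y(v')|^2=\frac{4y^2(v-v')^2}{(v^2+y^2)(v'^2+y^2)}. \tag{3}$$

### A.1 Proof of Theorem 5

Rescale so that $\lambda=1$, and take $T$ independent of everything else. Set $s=\operatorname{arcosh}(1/p)$, $q=\lfloor n/k\rfloor$, $L=\log(2/\eta)$ and $\delta_0=1/(s\sqrt q)$. Note that $\delta_0\le\sqrt2\,\delta$.

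*Step 1: Moving to the cube.* For $\tau\in\{\pm1\}^n$, let $\mathcal D^\tau$ use $Z_i$ when $\tau_i=1$ and $Z_i'$ otherwise. Put $\Phi^{r,\xi}(\tau)=\mathcal A(\mathcal D^\tau_r;\xi)$ and $\Phi=\mathbb E_{r,\xi}\Phi^{r,\xi}$. The Fourier coefficient $\Phi^{r,\xi}_S$ vanishes unless $r$ contains $S$. By Cauchy–Schwarz and Assumption 4,

$$\|\Phi_S\|_F^2\le p^{|S|}\,\mathbb E_{r,\xi}\|\Phi_S^{r,\xi}\|_F^2 .$$

Since $\cosh s=1/p$, Parseval's identity and Assumption 2 give $\mathbb E\,W(\Phi)\le R$.

Draw $\tau$ uniformly, and draw $q$ disjoint $k$-subsets of $[n]$ uniformly. For $x\in\Omega=\{\pm1\}^q$, let $F(x)$ be the value of $\Phi$ after the coordinates of $\tau$ in block $j$ are multiplied by $x_j$, for each $j$. By Assumption 2, $(F(x),F(x'))$ has the law of $(\hat F,\hat F')$ on a random edge.

Each term $\Phi_S\chi_S$ becomes $\Phi_S\chi_S(\tau)$ times a character of $x$ of degree at most $|S|$. The $\chi_S(\tau)$ are orthonormal, so $\mathbb E_\tau W(F)\le W(\Phi)$. It therefore suffices to fix $F$ and prove the bounds with $W=W(F)$ in place of $R$. Since $\cosh(s)^{j}\ge\max\{1,js^2/2\}$,

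$$\mathbb E\|F(x)\|_F^2\le W,\qquad \mathbb E\|F(x)-F(x')\|_F^2=\frac4q\sum_S|S|\,\|F_S\|_F^2\le8\delta_0^2W. \tag{4}$$

*Step 2: Bounding $J$.* For real $y$, let

$$G_y=I-\frac{F^*F}{T^2+\mathrm iy}.$$

This is almost surely invertible at every point, even for $y=0$. We claim that

$$\mathbb E_T\,J(G_y)\le CWL. \tag{5}$$

We have $G_y^{[s]}=I-(F^*)^{[s]}F^{[s]}/(T^2+\mathrm iy)$ and $|T^2+\mathrm iy|\ge1$. The inequality $\sigma_j(I+X)\le1+\sigma_j(X)$, Hölder's inequality and (1) give

$$\Lambda(G_y^{[s]})\le\|(F^*)^{[s]}F^{[s]}\|_1\le W.$$

Next, each singular value $a$ of $F(x)$ contributes to $\Lambda(G_y^{-1})$ the term

$$\log_+\frac{|T^2+\mathrm iy|}{|T^2-a^2+\mathrm iy|}\le\log_+\frac{T^2}{|T^2-a^2|}.$$

For $a\le1/2$, this is at most $2a^2$. For $a>1/2$, it is at most $\log_+(2/|T-a|)$, whose mean is at most

$$\int_0^\infty\min\{1,4e^{-u}/\eta\}\,du=1+\log(4/\eta)\le16a^2L.$$

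Summing over singular values, averaging over $x$ and using (4) proves (5).

*Step 3: Diagonal outputs.* If $F$ is scalar, then $|F|>T$ exactly when $G_0<0$. Theorem 9(ii) and (5) bound the probability of a flip by $C\delta_0WL$. For diagonal $F$, both the instability and $W$ are sums over the diagonal entries. This proves part (ii).

*Step 4: General outputs.* We may assume $\delta_0\le1$, since the instability never exceeds $2W$. Let $\nu$ be the joint spectral measure of $(|F(x)|,|F(x')|)$, which is symmetric. By (2), (4) and the Araki–Yamagami inequality,

$$\int a^2\,d\nu\le W,\qquad\int(a-a')^2\,d\nu\le16\delta_0^2W.$$

By (2), the quantity to be bounded is $2\,\mathbb E_T\,\nu\{a'\le T<a\}$.

For $y>0$, the function $G_{-y}G_y^{-1}$ equals $c_y(F^*F-T^2)$ times a constant of modulus one, so it is unitary. Theorem 9(i), (2) and (5) give

$$\mathbb E_T\int|c_y(a^2-T^2)-c_y(a'^2-T^2)|^2\,d\nu\le C\delta_0WL, \tag{6}$$

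uniformly in $y$. Now split the pairs according to $\Delta=a-a'>0$.

- If $\Delta\le\eta\delta_0$, then $\mathbb P\{a'\le T<a\}\le\delta_0\mathbf 1\{a>1\}\le\delta_0a^2$. These pairs contribute at most $\delta_0W$.
- If $\Delta\ge\min\{1,\delta_0/\eta\}$, the probability is at most $\min\{1,\Delta/\eta\}\le\Delta^2/\delta_0$. These pairs contribute at most $16\delta_0W$.
- For the remaining pairs, $a'\le T<a$ forces $1\le a+a'\le5$. Hence $\eta\delta_0<a^2-a'^2<5\delta_0/\eta$.

In the last case, some $y$ in $\{2^j\eta\delta_0:0\le j\le\log_2(5/\eta^2)\}$ satisfies $y\le a^2-a'^2<2y$. Both $|a^2-T^2|$ and $|a'^2-T^2|$ are then at most $2y$. By (3), the integrand in (6) is at least $4/25$ for this $y$. There are at most $CL$ values of $y$, so these pairs contribute at most $C\delta_0WL^2$. This proves part (i). ∎

### A.2 Proofs of Corollaries 6 and 8

For Corollary 6(i), suppose the set has measure $\eta\lambda>0$, and take $T$ uniform on it. Theorem 5 gives $\varepsilon\le C\delta\log^2(2/\eta)$, or $\varepsilon\le C\delta\log(2/\eta)$ in the diagonal case. Solve for $\eta$.

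For part (ii), take $T$ uniform on $[\lambda,(1+\eta)\lambda]$. Then $\|\Pi_\lambda(\hat F)-\Pi_T(\hat F)\|_F^2$ is at most the stated count. The same holds for $\hat F'$, which has the same law as $\hat F$. Conclude using Theorem 5 and

$$\|X_1+X_2+X_3\|_F^2\le3\big(\|X_1\|_F^2+\|X_2\|_F^2+\|X_3\|_F^2\big). \tag{7}$$

For Corollary 8, take $\lambda=1$ and let $\nu$ be the joint spectral measure of $(|\hat F_B|,|\hat F|)$. Then $\int(a^2+a'^2)\,d\nu\le2R$ and $\int(a-a')^2\,d\nu\le2R/B$. The threshold separates $a$ from $a'$ with probability at most $|a-a'|\max\{a,a'\}/\eta$. By (2) and Cauchy–Schwarz,

$$\mathbb E\|\Pi_T(\hat F_B)-\Pi_T(\hat F)\|_F^2\le\frac{2R}{\eta\sqrt B}.$$

The same holds on $\mathcal D'$. Apply (7) and Theorem 5. ∎

### A.3 Proof of Theorem 7

We first build a matrix whose sign repeats a single phase in many entries. For $\zeta\in\mathbb C^\ell$, let $Q(\zeta)$ be the Hermitian tridiagonal matrix of size $D=4\ell+2$ with zero diagonal and superdiagonal

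$$b=\big(2^{-\ell},\dots,2^{-1},\ 1,\ \zeta_1,\zeta_1,\dots,\zeta_\ell,\zeta_\ell,\ 2^{-1},\dots,2^{-\ell}\big).$$

Let $\omega(\zeta)=\prod_j\zeta_j/\bar\zeta_j$.

**Lemma 10.** *If all coordinates of $\zeta$ and $\zeta'$ have modulus at least one, then $\|Q(\zeta)^{-1}\|_{\rm op}\le C2^\ell$ and*

$$\|\operatorname{sgn}Q(\zeta)-\operatorname{sgn}Q(\zeta')\|_F^2\ge cD\,|\omega(\zeta)-\omega(\zeta')|^2 .$$

*Proof.* View $Q=Q(\zeta)$ as a weighted path. Give each tail edge $2^{-j}$ level $j$, and give the other edges level $0$. For a run of an odd number of consecutive edges, let $w$ be the product of the moduli in odd positions divided by the product of those in even positions.

Suppose first that every $\zeta_j=1$. A run with levels $e_1,\dots,e_{2h+1}$ then has

$$-\log_2w=\frac{e_1+e_{2h+1}}2+\frac12\sum_{i\text{ even}}(e_{i-1}-2e_i+e_{i+1}).$$

The second differences of the level sequence are nonnegative and sum to $2$, so the last term lies in $[0,1]$. For general $\zeta$, complete pairs $\zeta_j,\zeta_j$ cancel from $w$. An incomplete pair leaves a factor $|\zeta_j|\ge1$ at an end of the run, and hence in the numerator. Thus every odd run satisfies $w^{-2}\le4\cdot2^{e_1+e_{2h+1}}$.

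Fix an integer $j\in[\ell/2,\ell]$. Let $I=[u,v]$ be the subpath whose first and last edges are the two of level $j$. It has an even number of vertices, and its full run has $w_I\le2^{-j}$. By Cramer's rule, each nonzero entry of $Q_I^{-1}$ has modulus $1/w$ for the odd run joining its two indices. Since $\ell\le2^j$,

$$\|Q_I^{-1}\|_F^2\le8\Big(\sum_{\text{edges of }I}2^{\text{level}}\Big)^2\le C4^j. \tag{8}$$

Taking $j=\ell$ proves the first claim.

For any subpath $A$ and $y\ge0$, put $\Xi_A(y)=\det(y\pm\mathrm iQ_A)$. For either sign, this is the sum over matchings of $A$ of $y^{\#\text{unmatched vertices}}\prod_{\text{matched edges}}|b_i|^2$. Apply Cramer's rule in the identity

$$\operatorname{sgn}Q=\frac{\mathrm i}\pi\int_0^\infty\big[(y+\mathrm iQ)^{-1}-(y-\mathrm iQ)^{-1}\big]\,dy.$$

Since $v-u$ is odd, we obtain

$$(\operatorname{sgn}Q)_{uv}=(-1)^{(v-u-1)/2}\,\omega(\zeta)\,\alpha,\qquad \alpha=\frac2\pi\prod_{i=u}^{v-1}|b_i|\int_0^\infty\frac{\Xi_{[1,u-1]}\,\Xi_{[v+1,D]}}{\Xi_{[1,D]}}\,dy .$$

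The integrand is positive, so we may restrict to $2^{-j-1}\le y\le2^{-j}$. By the matching expansion, deleting an edge $b_i$ reduces $\Xi$ by a factor of at most $1+|b_i|^2/y^2$. The edges adjacent to $I$, if any, have weight $2^{-j-1}$. The integrand is therefore at least $1/(4\Xi_I(y))$. Writing $\mu$ for the eigenvalues of $Q_I$, (8) gives

$$\Xi_I(y)=\Xi_I(0)\prod_\mu(1+y^2/\mu^2)^{1/2}\le C\,\Xi_I(0).$$

Also, $\prod_{i=u}^{v-1}|b_i|=\Xi_I(0)/w_I\ge2^j\,\Xi_I(0)$. Hence $\alpha\ge c$, and likewise $\alpha'\ge c$ for $\zeta'$. Finally, $|\alpha\omega-\alpha'\omega'|^2\ge\alpha\alpha'|\omega-\omega'|^2$. Sum this over the at least $\ell/2$ values of $j$. ∎

We now prove the theorem. Set $\theta=\sqrt{k/n}$ and

$$\ell=\Big\lfloor\frac{\log(1/\eta)}{100}\Big\rfloor,\qquad d=\min\Big\{m,\ \Big\lfloor\frac{\log(1/\eta)}{400\log(1/p)}\Big\rfloor\Big\}.$$

For $C_0\ge400$, both integers are positive. Since $p\le1/2$, both $2^\ell$ and $(2e/p)^d$ are at most $\eta^{-0.01}$.

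*Step 1: An unstable polynomial statistic.* Let each $Z_i$ be a standard Gaussian vector in $\mathbb R^{\ell\times d}$, and let $g=n^{-1/2}\sum_iZ_i$. Define

$$\zeta_j=\eta^{-0.1}\prod_{l=1}^d(g_{jl}+\mathrm i\theta),\qquad Q=Q(\zeta),\qquad P=\mathbf 1_{(0,\infty)}(Q).$$

Primes denote the same quantities computed on $\mathcal D'$. Call the data *good* if every $|\zeta_j|\ge1$. Since $\mathbb E|g_{jl}|^{-1/2}<2$, Markov's inequality shows that this fails with probability at most $\ell\,2^d\eta^{0.05}\le\eta^{0.03}$.

We have $\omega=\prod_{j,l}c_\theta(g_{jl})$, and the pairs $(g_{jl},g'_{jl})$ are i.i.d. Each pair has the form $(V_0+V,\,V_0+V')$, with independent $V_0\sim\mathcal N(0,1-\theta^2)$ and $V,V'\sim\mathcal N(0,\theta^2)$. Conditioning on $V_0$ shows that $\rho=\mathbb E\,c_\theta(g_{jl})\overline{c_\theta(g'_{jl})}$ is real and nonnegative.

With probability at least $c\theta$, we have $|V_0|\le\theta$, $V\in[2\theta,3\theta]$ and $V'\in[-3\theta,-2\theta]$. On this event, (3) is at least a universal constant. Hence $\rho\le1-c\theta$, and

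$$\mathbb E|\omega-\omega'|^2=2(1-\rho^{\ell d})\ge c\min\{1,\ell d\theta\}.$$

Lemma 10 now gives

$$\mathbb E\|P-P'\|_F^2\ge D\big(c\min\{1,\ell d\theta\}-C\eta^{0.03}\big). \tag{9}$$

*Step 2: Realizing the statistic by subbagging.* The matrix $Q$ is a symmetric polynomial of degree at most $d$ in the data. Its Hoeffding decomposition is therefore an orthogonal sum $Q=\sum_{|S|\le d}\varphi_{|S|}(Z_S)$ of Hermitian terms. Let $\gamma_j=\binom nj/\binom mj\le(e/p)^j$, and define

$$h(Z_1,\dots,Z_m)=\sum_{S\subseteq[m],\,|S|\le d}\gamma_{|S|}\,\varphi_{|S|}(Z_S).$$

A bag contains $S$ with probability $1/\gamma_{|S|}$, so $\mathbb E_r\,h(\mathcal D_r)=Q$. By orthogonality,

$$\mathbb E\|h\|_F^2\le(e/p)^d\,\mathbb E\|Q\|_F^2\le C\ell\,(2e/p)^d\,\eta^{-0.2}\le C\eta^{-0.22}.$$

The base algorithm is

$$\mathcal A=I+\sqrt\eta\;h\,\mathbf 1\{\|h\|_F\le\eta^{-1/2}\}.$$

It satisfies $0\preceq\mathcal A\preceq2I$, so $R\le4D$. Its bagged version is $\hat F=I+\sqrt\eta\,(Q+E)$, where the truncation error obeys $\mathbb E\|E\|_F\le\sqrt\eta\,\mathbb E\|h\|_F^2\le C\eta^{0.28}$.

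*Step 3: Comparing the projections.* For $t\in[1,1+\eta]$,

$$\Pi_t(\hat F)=\mathbf 1_{(0,\infty)}(Q+E-\kappa I),\qquad \kappa=(t-1)/\sqrt\eta\in[0,\sqrt\eta].$$

On good data, every eigenvalue of $Q$ has modulus at least $c\eta^{0.01}$. By (2),

$$\|\Pi_t(\hat F)-P\|_F\le C\eta^{-0.01}\big(\|E\|_F+\sqrt{D\eta}\big).$$

The left side never exceeds $\sqrt D$. Hence $\mathbb E\|\Pi_t(\hat F)-P\|_F^2\le CD\eta^{0.03}$. By (7) and (9),

$$\beta(t)\ge D\big(c\min\{1,\ell d\theta\}-C\eta^{0.03}\big).$$

Since $\theta\ge n^{-1/2}$, a large $C_0$ makes the second term at most half of the first. If $d=m$, then $d\theta\ge1$. Otherwise $\ell d\theta\ge c\,\delta\log^2(2/\eta)$. This proves the matrix bound. Writing each complex entry as a real $2\times2$ block doubles both $\beta$ and $R$, so the example can be made real.

For the scalar bound, take $D=1$ and $Q=\eta^{-0.1}\prod_{l\le d}g_{1l}$, and call the data good when $|Q|\ge1$. Step 1 with $\operatorname{sgn}$ in place of $c_\theta$ gives (9) with $d$ in place of $\ell d$. Steps 2 and 3 then apply as before. ∎

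## Appendix B: Proof of Theorem 9

### B.1 Comparing Two Gradings

Let $V_j$ be the space of $\mathbb C^D$-valued polynomials on $\Omega$ of degree at most $j$, with $V_{-1}=\{0\}$. For a pointwise invertible matrix function $A$, let $N_A$ be the Hermitian operator that equals $j$ on $AV_j\ominus AV_{j-1}$. Then $N_I=N$, and every $N_A$ has the same eigenvalues and multiplicities as $N$. If $U$ is unitary-valued, then $N_{UA}=UN_AU^*$.

**Lemma 11.** *For pointwise invertible $A$ and $G$,*

$$\|N_A-N_{AG}\|_1\le\frac4s\Big(\Lambda(A)+\Lambda(G^{[s]})+\Lambda\big((AG)^{-1}\big)\Big).$$

*Proof.* In terms of exterior powers, $2^q\Lambda(X)=\max_{j\ge0}\log\|\wedge^jX\|_{\rm op}$. This has three consequences for invertible operators.

(a) $\Lambda(XY)\le\Lambda(X)+\Lambda(Y)$.

(b) For Hermitian $K,K'$, the function $u\mapsto\Lambda(e^{uK}Xe^{-uK'})$ is convex. Indeed, $z\mapsto\wedge^j(e^{zK}Xe^{-zK'})$ is entire, and its norm depends only on $\operatorname{Re}z$. The logarithm of that norm is convex by the three-lines theorem.

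(c) Suppose that, for every $j$, $X$ maps the spectral subspace $\{K'\le j\}$ into $\{K\le j\}$. Then $\Lambda(e^{uK}Xe^{-uK'})\le\Lambda(X)$ for $u\ge0$. Indeed, each nonzero block of $X$ is multiplied by a factor $e^{u(l-j)}$ with $l\le j$. The convex function in (b) is thus bounded on $[0,\infty)$, and so is nonincreasing.

Let $\phi(u)=\Lambda(X_u)$, where $X_u=e^{uN_A}e^{-uN_{AG}}$. This function is convex, with $\phi(0)=0$. We have $X_u^*X_u=I+2u(N_A-N_{AG})+O(u^2)$, and $N_A-N_{AG}$ has trace zero. The right derivative of $\phi$ at zero is therefore $\frac12\|N_A-N_{AG}\|_1$. By convexity,

$$\frac s4\,\|N_A-N_{AG}\|_1\le\phi(s/2).$$

At $u=s/2$, factor

$$X_u=\big(e^{uN_A}Ae^{-uN}\big)\;G^{[s]}\;\big(e^{uN}(AG)^{-1}e^{-uN_{AG}}\big).$$

Apply (a), and then apply (c) to the two outer factors. ∎

We will combine this lemma with Hölder's inequality and the central moments of the binomial distribution:

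$$\|X\|_2^3\le\|X\|_1\|X\|_4^2,\qquad\|N_A-q/2\|_2^2=\frac{Dq}4,\qquad\|N_A-q/2\|_4^4\le\frac{3Dq^2}{16}. \tag{10}$$

### B.2 Proof of Part (i)

**Lemma 12.** *Every unitary-valued $U$ satisfies $\mathbb E\|U(x)-U(x')\|_F^2\le40\,\|[N,U]\|_1/\sqrt q$.*

*Proof.* Let $a=1-D^{-1}\mathbb E\operatorname{tr}U(x)^*U(x')$, which is real by symmetry. The left side equals $2Da$, and we may assume $a>0$. In the vertex basis, $N-q/2$ is $-1/2$ times the adjacency matrix of the cube. Hence $\|[N,U]\|_2^2=qDa/2$. Also $\|[N,U]\|_4\le2\|N-q/2\|_4$, so (10) gives

$$\|[N,U]\|_1\ge D\sqrt q\;a^{3/2}/\sqrt{24}. \tag{11}$$

This suffices if $a\ge1$.

If $a<1$, we improve the exponent by amplification. Let $\ell=\lceil1/a\rceil\le2/a$. For $j\le\ell$, let $U_j(x)=O_jU(\pi_jx)O_j^*$, with independent Haar unitaries $O_j$ and independent uniform automorphisms $\pi_j$ of the cube. These symmetries commute with $N$. By the Leibniz rule,

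$$\|[N,U_1\cdots U_\ell]\|_1\le\ell\,\|[N,U]\|_1 .$$

On each fixed edge, $\mathbb E\,U_j(x)^*U_j(x')=(1-a)I$. Integrating out $U_1,\dots,U_\ell$ in turn shows that the value of $a$ for the product has mean $1-(1-a)^\ell\ge1-1/e$. Choose a realization attaining at least this value, and apply (11) to it. Since $(1-1/e)^{3/2}>1/2$,

$$\frac2a\,\|[N,U]\|_1\ge\frac{D\sqrt q}{2\sqrt{24}}.$$

The lemma follows because $8\sqrt{24}<40$. ∎

If $U=G_1G_2^{-1}$, then $UN_{G_2}U^*=N_{G_1}$. Lemma 11 with $A=I$ gives

$$\|[N,U]\|_1=\|N-UNU^*\|_1\le\|N-N_{G_1}\|_1+\|N_{G_2}-N\|_1\le\frac4s\big(J(G_1)+J(G_2)\big).$$

Together with Lemma 12, this proves part (i). ∎

### B.3 Proof of Part (ii)

Let $a$ be the probability of a sign change. Put $A=|G|^{-1/2}$, $M=N_A-q/2$, $\chi=\chi_{[q]}$ and $H=\chi\operatorname{sgn}G$. Write $M=M_e+M_o$ with $M_e=(M+HMH)/2$. In the vertex basis, $M_e$ keeps the entries $M_{xy}$ with $H(x)=H(y)$, and $M_o$ keeps the others.

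*Step 1: An upper bound on $M_e$.* Since $A$ is real, $(AV_{q-j-1})^\perp=A^{-1}\chi V_j$. Hence $N_{A^{-1}\chi}=q-N_A$. As $AG=HA^{-1}\chi$, it follows that $N_A-N_{AG}=2M_e$. Moreover, $\Lambda(A)+\Lambda((AG)^{-1})=\Lambda(G^{-1})$. Lemma 11 gives $\|M_e\|_1\le2J(G)/s$.

*Step 2: A lower bound on $M_e$.* Let $X_i$ be multiplication by $x_i$. It is Hermitian and maps $AV_j$ into $AV_{j+1}$, so it is block tridiagonal in the eigenspaces of $M$. Therefore

$$2\mathrm i\,[M,X_i]=e^{\mathrm i\pi M/2}X_ie^{-\mathrm i\pi M/2}-e^{-\mathrm i\pi M/2}X_ie^{\mathrm i\pi M/2},$$

and $\|[M,X_i]\|_{\rm op}\le1$. Reading off row $x$ gives $\sum_{y:\,y_i\ne x_i}|M_{xy}|^2\le1/4$. With $\operatorname{dist}$ denoting Hamming distance,

$$\sum_y|(M_o)_{xy}|^2=\sum_{i=1}^q\ \sum_{y:\ y_i\ne x_i,\ H(y)\ne H(x)}\frac{|M_{xy}|^2}{\operatorname{dist}(x,y)}.$$

Each inner sum is at most $1/4$. If flipping $x_i$ changes the sign of $G$, it preserves $H$. The inner sum then involves only vertices at distance two or more, and is at most $1/8$. Thus $\|M_o\|_2^2\le q/4-qa/8$. Since $\|M\|_2^2=q/4$, we get $\|M_e\|_2^2\ge qa/8$.

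Using $\|M_e\|_4\le\|M\|_4$ in (10), we obtain $\|M_e\|_1\ge\sqrt q\,a^{3/2}/\sqrt{96}$. With Step 1, this gives

$$a^{3/2}\le\frac{20\,J(G)}{s\sqrt q}. \tag{12}$$

*Step 3: Amplification.* Inequality (12) suffices if $a\ge1/2$. If $0<a<1/2$, multiply $\ell=\lceil1/(2a)\rceil\le1/a$ copies of $G$, each composed with an independent uniform automorphism of the cube. The functional $J$ is invariant under automorphisms, and it is subadditive over products by property (a). The product therefore has $J\le J(G)/a$.

Its probability of a sign change has mean $(1-(1-2a)^\ell)/2\ge(1-1/e)/2$. Apply (12) to a realization attaining at least this value. Since $((1-1/e)/2)^{3/2}>1/6$, we conclude that $a\le120\,J(G)/(s\sqrt q)$. ∎
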